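\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}

\begin{document}
\title{Existence of optimal solutions in mixed-integer polyhedral d.c.\ optimization with polynomial data and quantified constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A difference of two convex functions is called polyhedral d.c.\ if one of its components is polyhedral. We minimize such a function over a set built from polyhedral d.c.\ inequalities and integrality conditions by conjunction, disjunction and arbitrarily many existential and universal quantifiers. No variable needs to be bounded. We make two assumptions: all components are maxima of finitely many convex polynomials with rational coefficients, and the polyhedral component is either always the first or always the second one. We prove that the existence of an optimal solution is decidable and that a solution can be computed exactly. In particular, Presburger arithmetic remains decidable when unnegated convex polynomial inequalities are added, and likewise for concave ones. If the feasible set is closed, a finite infimum is attained, and for polyhedral first components existence is characterized by a recession condition. For quantifier-free pure integer problems with polyhedral first components, feasibility is NP-complete and existence is DP-complete, convexity of the input being promised.
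\end{abstract}

\section{Introduction}

Global methods in d.c.\ programming usually start from a compact feasible set, see e.g.\ \cite{HT99}. Vom Dahl and L\"ohne \cite{DL20}, continuing \cite{LW17}, showed that compactness can be dispensed with if one component is polyhedral. For polyhedral $g$ and closed convex $h$, the function $g-h$ attains its minimum over $\dom g$ if and only if
\begin{equation}\label{eq:DL}
\emptyset\neq\dom g\subseteq\dom h\qquad\text{and}\qquad 0^+\epi g\subseteq 0^+\epi h .
\end{equation}
They identify this existence test as the crucial step in solving the problem. We ask how far such a test can reach. In a general d.c.\ model the constraints are d.c.\ as well, some variables are integer, and some may be chosen by an opponent.

Let $\mathcal C$ be the class of maxima of finitely many convex polynomials with rational coefficients. Such a maximum is called {\em polyhedral} if the polynomials are affine. For $g,h\in\mathcal C$ we say that $g-h$ is of the {\em first kind} if $g$ is polyhedral, and of the {\em second kind} if $h$ is polyhedral. A {\em formula of the first (second) kind} is built from conditions
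\[
g(x)-h(x)\le 0,\qquad g(x)-h(x)<0,\qquad x_j\in\Z,\qquad x_j\notin\Z,
\]
in which all differences are of that kind, by $\wedge$, $\vee$ and quantifiers $\exists$, $\forall$ over $\R$. Negation is not allowed. A set defined by such a formula is said to be of the same kind. The complement of a set of one kind is of the other kind. Linear inequalities belong to both kinds, so a quantifier may also range over the mixed-integer points of a rational polyhedron. We consider the problem
\begin{equation}\label{P}\tag{DC}
\min\,[g(x)-h(x)]\quad\text{s.t.}\quad x\in F ,
\end{equation}
and call it of the first (second) kind if both $g-h$ and $F\subseteq\R^n$ are. Our results are the following.
\begin{itemize}
\item For \eqref{P} of either kind, an algorithm decides whether an optimal solution exists and, if so, computes one (Theorem \ref{th:alg}). This covers min-max problems with any number of stages, linear constraints, unbounded mixed-integer variables and a convex or concave rational polynomial objective (Corollary \ref{cor:game}).
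\item For \eqref{P} of either kind with closed $F$, a finite infimum is attained. For the first kind, existence is then characterized by an analogue of \eqref{eq:DL} (Theorems \ref{th:first} and \ref{th:second}).
\item A solvable system of concave rational polynomial inequalities in integer variables has a solution of polynomial size, whatever the number of variables and constraints. This determines the complexity of the existence test for quantifier-free pure integer problems of the first kind (Theorem \ref{th:np}).
\end{itemize}
The two kinds cannot be mixed. One quadratic inequality of the other kind makes existence undecidable (Proposition \ref{p:mix}). In contrast to \cite{DL20}, we restrict the non-polyhedral components to $\mathcal C$.

For linear data, decidability is due to Presburger \cite{Pre29} and, with real and integer variables, to Weispfenning \cite{Wei99}. For purely real variables it is due to Tarski \cite{Tar51}. Quadratic constraints in integer variables are undecidable in general \cite{Mat70,Jer73}. Solution bounds and attainment for systems of convex polynomial inequalities can be found in \cite{Kha83,BM88,BK02}. Khachiyan and Porkolab \cite{KP00} admit quantifiers over real variables, provided that the set so defined is convex. On the reverse convex side, Obuchowska \cite{Obu10} studies unboundedness and existence for integer programs given by a conjunction of constraints, and Hildebrand and G\"o\ss{} \cite{HG24} study bounded problems in fixed dimension. Linear systems over $\N$ with additional constraints $x\le yz$ are decidable \cite{GMWK02}. Membership in NP is known for additional constraints $x\le y^d$ \cite{RHK23}, and for one arbitrary quadratic inequality \cite{DDM17}. None of these nonlinear results allows alternating quantifiers over unbounded integer variables, and we know of no earlier decision procedure for that case with convex or concave polynomial constraints.

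The idea of the proof is to replace large numbers by roughly their logarithms, keeping signs, residues and small numbers. An inequality $y\le x^2$ then turns into $y'\le Kx'$ with a constant $K$. This is linear, and it implies $y'\le (x')^2$ because $x'$ is still large. The main work is to carry out the replacement one variable at a time and in both directions, so that it passes through both quantifiers. The framework is a back-and-forth argument as in \cite{FR79}, with variables eliminated as in \cite{Coo72}. The logarithmic invariant is the new ingredient.

Section 2 contains this reduction. Existence criteria are derived in Section 3, the solution procedure in Section 4 and the complexity results in Section 5.

Throughout, $\|\cdot\|$ is the maximum norm, $\N=\{0,1,\dots\}$, and $0^+\epi g$ is the recession cone of the epigraph of $g$. Semialgebraic sets are defined over the rationals. A {\em Presburger set} is a subset of $\Z^n$ which is first-order definable in $(\Z,+,<)$. We write
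\[
\lambda(t):=\log_2(2+|t|).
\]
On $[0,\infty)$ this function is increasing and concave, and $1\le\lambda(t)\le 1+t$. Hence $\lambda(ct)\le c\lambda(t)$ for $c\geq1$, and $t/\lambda(t)$ is non-decreasing.

\section{Reduction to linear growth}

We call a subset of $\R^n$ {\em split} if it is a finite union of sets $P+Y$, where $P\subseteq\Z^n$ is a Presburger set and $Y\subseteq[0,1)^n$ is semialgebraic. Sections 3 and 4 rest on the following theorem.

\begin{theorem}\label{th:red}
Given a set $F\subseteq\R^n$ of the first kind and an integer $\rho\geq1$, one can compute a split set $F'\subseteq F$ for which there is a relation $\rhd$ on $\R^n$ with the following properties:
\begin{enumerate}[(a)]
\item For every $x$ there is some $x'$ with $x\rhd x'$, and for every $x'$ there is some $x$ with $x\rhd x'$.
\item If $x\rhd x'$ and $x_j'\ne x_j$, then $x_j$ and $x'_j$ have the same sign and $\rho\lambda(x_j)\le|x_j'|<|x_j|$.
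\item If $x\in F$ and $x\rhd x'$, then $x'\in F'$.
\end{enumerate}
\end{theorem}

Note that (b) implies
\begin{equation}\label{eq:b}
|x_j|\le 2^{|x_j'|},\qquad\text{and}\qquad x_j'=x_j\ \text{ whenever }\ |x_j|\le\rho\ \text{ or }\ |x_j'|<\rho .
\end{equation}

\subsection{Split sets and convex polynomials}

Treating integer and fractional parts separately is a known device, see \cite{Wei99,BFL08}.

\begin{proposition}\label{p:split}
\begin{enumerate}[(i)]
\item Unions, intersections, complements and coordinate projections of split sets are split. The intersection of a split set with $[-\rho,\rho]^n$, $\rho\in\N$, is semialgebraic. All these sets can be computed.
\item The following sets are split, with computable representations: $\{x\mid x_j\in\Z\}$, rational half-spaces, and $\{x\mid Bx\in W\}$ for an integer matrix $B$ and a bounded semialgebraic set $W$.
\item Let $S\subseteq\R^n\times\R$ be split and $\rho>0$. There is some $\rho'$ such that for every $(x,t)\in S$ with $|t|\le\rho$ there is a point $(\bar x,t)\in S$ with $\|\bar x\|\le\rho'$.
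\item If the last coordinate is unbounded below on a split set $S$, then $S$ contains a set $z+\N e$, where $e$ is an integer vector with negative last coordinate.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The bijection $x\mapsto(\lfloor x\rfloor,x-\lfloor x\rfloor)$ turns split sets into finite unions of products $P\times Y$. These are closed under Boolean operations, and a projection acts on the two factors separately. Now use \cite{Pre29,Tar51}. A box involves only finitely many integer parts.

(ii) The first set is clearly split. The third one is the union of the sets
\[
\{z\in\Z^n\mid Bz=v\}+\{y\in[0,1)^n\mid v+By\in W\}
\]
over the integer vectors $v$ in a sufficiently large box. For integer $b$ and $c$, the half-space $b^Tx\geq c$ is the union of $\{z\in\Z^n\mid b^Tz\geq c+\|b\|_1\}+[0,1)^n$ and $\{x\mid c\le b^Tx\le c+2\|b\|_1\}$.

(iii) There are finitely many pieces $P+Y$ and finitely many values $k=\lfloor t\rfloor$. For each combination fix a point $(z,k)\in P$ if there is one, and replace $\lfloor x\rfloor$ by $z$.

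(iv) Every Presburger set is a finite union of sets $z+\N e^1+\dots+\N e^r$ with integer vectors $z,e^i$ \cite{GS66}. In some non-empty piece of $S$, one of the $e^i$ must have a negative last coordinate.
\end{proof}

The next statement is the structure theorem of Slot, Steurer and Wiedmer with denominators cleared. As in their paper, polynomials are encoded with coefficients in binary and exponents in unary.

\begin{proposition}[{\cite[Theorem 1.3]{SSW25}}]\label{p:ssw}
Let $q$ be a convex rational polynomial of degree at most $D$. After multiplication by a positive integer, $q$ can be written as
\begin{equation}\label{eq:ssw}
q(x)=\varphi(Ax)+a^Tx,\qquad\text{where}\quad \frac{\|u\|^2}{M}-M\le\varphi(u)\le M(1+\|u\|)^D\ \text{ for all } u .
\end{equation}
Here $\varphi$ is a rational polynomial, and the integer matrix $A$ and the integer vector $a$ are computable in polynomial time. The integer $M\geq 1$ can be chosen with $\log M$ polynomially bounded in the encoding length of $q$.
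\end{proposition}

The substance is the lower bound; the upper bound follows from the size of the coefficients. A valid $M$ can be found by Tarski's procedure. If $q$ is affine, then $A$ has no rows, $\|Ax\|=0$ and $\varphi$ is constant.

\subsection{Logarithmic compression}

Put $\mu_\beta(t):=\min\{|t|,\beta\lambda(t)\}$. For $0<\beta\le\gamma$ we call $(t,t')\in\R^2$ a {\em $(\beta,\gamma)$-pair} if
\[
tt'\geq0\qquad\text{and}\qquad\mu_\beta(t)\le|t'|\le\mu_\gamma(t).
\]
Then $t$ and $t'$ have the same sign, and either $t'=t$ or $\beta\lambda(t)\le|t'|<|t|$. The property is preserved when $\beta$ is decreased or $\gamma$ is increased.

\begin{lemma}\label{l:sum}
\begin{enumerate}[(i)]
\item The sum of two non-negative $(\beta,\gamma)$-pairs is a $(\beta,2\gamma)$-pair.
\item If $|c|\geq1$ and $(ct,ct')$ is a $(\beta,\gamma)$-pair, then $(t,t')$ is a $(\beta/|c|,\gamma)$-pair.
\end{enumerate}
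\end{lemma}
\begin{proof}
On $[0,\infty)$ the function $\mu_\beta$ is concave and vanishes at $0$, hence it is subadditive. This gives the lower bound in (i), and $\lambda(s)+\lambda(t)\le2\lambda(s+t)$ gives the upper bound. Statement (ii) follows from $\lambda(t)\le\lambda(ct)\le|c|\lambda(t)$.
\end{proof}

\begin{lemma}\label{l:ext}
Let $m\geq1$ be an integer and $\gamma\geq\beta\geq4m$.
\begin{enumerate}[(i)]
\item For every $s\geq0$ there is some $s'\geq0$, and for every $s'\geq0$ there is some $s\geq0$, such that $s-s'\in m\Z$ and $(s,s')$ is a $(\beta/4,\gamma)$-pair.
\item Let $(w,w')$ be a non-negative $(\beta,\gamma)$-pair with $w-w'\in m\Z$. For every $s\in[0,w]$ there is some $s'\in[0,w']$, and for every $s'\in[0,w']$ there is some $s\in[0,w]$, such that $s-s'\in m\Z$ and both $(s,s')$ and $(w-s,w'-s')$ are $(\beta/4,4\gamma)$-pairs.
\item Let $b_i,b_i'\in\R$, $i=1,\dots,r$, $r\geq 1$, be such that $b_i-b_i'\in m\Z$ and all $(b_i-b_k,b_i'-b_k')$ are $(\beta,\gamma)$-pairs. For every $v\in\R$ there is some $v'$, and for every $v'\in\R$ there is some $v$, such that $v-v'\in m\Z$ and all $(v-b_i,v'-b_i')$ are $(\beta/4,8\gamma)$-pairs.
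\end{enumerate}
\end{lemma}
\begin{proof}
(i) Given $s$, let $\sigma(s)$ be the least element of $s+m\Z$ which is at least $\mu_{\beta/4}(s)$. Since $m\le\beta/4$,
\begin{equation}\label{eq:sigma}
\mu_{\beta/4}(s)\le\sigma(s)\le\mu_{\beta/2}(s),
\end{equation}
so we can take $s'=\sigma(s)$.

Given $s'$, let $s=\tau(s')$ be the least element of $s'+m\N$ with $s'\le\gamma\lambda(s)$. Then $s'\le\mu_\gamma(s)$, and the lower bound is clear if $s=s'$. Otherwise, minimality yields $s-m\geq s'>\gamma\lambda(s-m)\geq m$. Hence $s\le2(s-m)$ and $s'>\gamma\lambda(s)/2\geq\mu_{\beta/4}(s)$.

(ii) If $w'=w$, then $w\le\gamma\lambda(w)$. Thus $t\le\gamma\lambda(t)$ for all $t\in[0,w]$, and we take $s'=s$. Let now $w'<w$, so that
\[
4m\le\beta\lambda(w)\le w'\le\gamma\lambda(w).
\]
We write $t=w-s$ and $t'=w'-s'$. By symmetry we may assume that the given point lies in the lower half of its interval.

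Case 1: $s\le w/2$ is given. Then $w'\le2\gamma\lambda(t)$. Put $s':=\max\{\sigma(s),w'-t\}$. Both entries belong to $s+m\Z$ and are at most $s$. We have $t'=\min\{w'-\sigma(s),t\}$, and \eqref{eq:sigma} gives $w'-\sigma(s)\geq\beta\lambda(w)/2$. Therefore
\[
\mu_{\beta/2}(t)\le t'\le\min\{w',t\}\le\mu_{2\gamma}(t).
\]
Moreover, $\mu_{\beta/4}(s)\le s'\le s$. It remains to show $s'\le2\gamma\lambda(s)$. For $s'=\sigma(s)$ this follows from \eqref{eq:sigma}. Otherwise $t\le w'\le2\gamma\lambda(t)$, and $s\le t$ implies $s\le2\gamma\lambda(s)$.

Case 2: $s'\le w'/2$ is given. Put $s:=\tau(s')$. By (i), only the pair $(t,t')$ has to be checked. The number $\bar s:=s'w/w'$ satisfies $\bar s\geq s'$ and, by concavity,
\[
\gamma\lambda(\bar s)\geq\frac{s'}{w'}\,\gamma\lambda(w)\geq s'.
\]
Hence $s$ is at most the least element of $(s'+m\N)\cap[\bar s,\infty)$. This set contains $s'+w-w'$, so $t\geq t'$. Furthermore, $s\le\bar s+m\le w/2+m\le3w/4$, so $t\geq w/4$. We conclude that
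\[
\beta\lambda(t)/2\le w'/2\le t'\le w'\le4\gamma\lambda(t).
\]

(iii) Let $b_1\le\dots\le b_r$. Since pairs preserve signs, also $b'_1\le\dots\le b'_r$. If the given point lies between two consecutive points of its list, apply (ii) to the length of that interval. Otherwise apply (i) to its distance from the nearest end of the list. This gives $(\beta/4,4\gamma)$-pairs for the distances to the neighbouring points. The distance to any other point of the list is the distance to a neighbour plus a distance between two points of the list. Now use Lemma \ref{l:sum} (i).
\end{proof}

\begin{proposition}\label{p:chain}
Let $\Lambda$ be a finite set of integer linear forms on $\R^p$ which contains the coordinates. One can compute an integer $\Gamma\geq1$ such that for every $\beta\geq1$ there are relations $\rhd_j$ on $\R^j$, $j=0,\dots,p$, with the following properties:
\begin{enumerate}[(i)]
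\item The empty tuples are related by $\rhd_0$.
\item Let $x\rhd_{j-1}x'$. For every $y\in\R$ there is some $y'$, and for every $y'\in\R$ there is some $y$, such that $(x,y)\rhd_j(x',y')$.
\item If $x\rhd_jx'$, then $x-x'\in\Z^j$, and $(\ell(x),\ell(x'))$ is a $(\beta,\Gamma\beta)$-pair for every $\ell\in\Lambda$ which involves only the first $j$ variables.
\end{enumerate}
\end{proposition}
\begin{proof}
We define finite sets $\Lambda_j$ of integer forms on $\R^j$, starting with $\Lambda_p:=\Lambda$. Let $c_j\geq 1$ be the least common multiple of the non-zero coefficients of $x_j$ in $\Lambda_j$. For each $\ell\in\Lambda_j$ involving $x_j$ there are an integer $k_\ell$ with $1\le|k_\ell|\le c_j$ and an integer form $b_\ell$ such that
\[
k_\ell\,\ell(x_1,\dots,x_j)=c_jx_j-b_\ell(x_1,\dots,x_{j-1}).
\]
Let $\Lambda_{j-1}$ consist of all differences of two forms $b_\ell$ and of the forms in $\Lambda_j$ not involving $x_j$. Put
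\[
m_j:=c_{j+1}\cdots c_p,\qquad\beta_j:=4^{p-j}m_j\beta,\qquad\gamma_j:=8^j\beta_0,\qquad\Gamma:=32^pm_0 ,
\]
where $m_p=1$. Let $x\rhd_jx'$ mean that $x-x'\in m_j\Z^j$ and that $(\ell(x),\ell(x'))$ is a $(\beta_j,\gamma_j)$-pair for all $\ell\in\Lambda_j$. Then (i) holds, and so does (iii), because $\beta\le\beta_j\le\gamma_j\le\Gamma\beta$.

For (ii), note that $\gamma_{j-1}\geq\beta_{j-1}\geq4m_{j-1}$. Apply Lemma \ref{l:ext} (iii) with $m=m_{j-1}$ to the numbers $b_\ell(x)$, $b_\ell(x')$ and to $v=c_jy$, $v'=c_jy'$. We get $y-y'\in m_j\Z$, and each $k_\ell\ell$ yields a $(\beta_{j-1}/4,\gamma_j)$-pair. Since $\beta_{j-1}=4c_j\beta_j$, Lemma \ref{l:sum} (ii) shows that $\ell$ yields a $(\beta_j,\gamma_j)$-pair. The remaining forms of $\Lambda_j$ belong to $\Lambda_{j-1}$.
\end{proof}

It is essential below that $\Gamma$ does not depend on $\beta$.

\subsection{Proof of Theorem \ref{th:red}}

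Write the formula for $F$ in prenex form, with free variables $x_1,\dots,x_n$ and variables $x_{n+1},\dots,x_p$ quantified in this order. If $g=\max_i g_i$ with affine $g_i$ and $h=\max_kh_k$, then $g-h\le0$ means $\bigwedge_i\bigvee_k(h_k-g_i\geq0)$, and likewise for strict inequalities. So the quantifier-free part is built by $\wedge$ and $\vee$ from conditions $x_j\in\Z$, $x_j\notin\Z$, $q(x)\geq0$ and $q(x)>0$ with convex polynomials $q$.

Represent all these $q$ as in \eqref{eq:ssw}, with common $M$ and $D$. For $K:=M+D+1$ and $u\geq0$ we have $2+M(1+u)^D\le(2+u)^K$, that is,
\begin{equation}\label{eq:K}
\lambda\big(M(1+u)^D\big)\le K\lambda(u).
\end{equation}
Let $\Lambda$ consist of the coordinates, the rows of all matrices $A$ and all vectors $a$. Take $\Gamma$ from Proposition \ref{p:chain}, put
\[
\beta:=\max\{\rho,M(\Gamma K+1)\},\qquad\kappa:=\Gamma K\beta+1,
\]
and let $\rhd_j$ be the corresponding relations. We truncate each $q$ to linear growth by setting
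\[
\tilde q(x):=\min\{\varphi(Ax),\,\kappa(1+\|Ax\|)\}+a^Tx .
\]
Let $F'$ be defined by the same formula with every $q$ replaced by $\tilde q$. As $\tilde q\le q$ and there are no negations, $F'\subseteq F$.

We show that $F'$ is split. By \eqref{eq:ssw} we can compute $U$ such that the minimum equals $\kappa(1+\|Ax\|)$ whenever $\|Ax\|>U$. We can also compute a bound $T$ on its absolute value for $\|Ax\|\le U$. Outside the set $\{x\mid\|Ax\|\le U,\ |a^Tx|\le T\}$, the sign of $\tilde q$ is thus determined by finitely many linear inequalities. Inside this set it is determined by a semialgebraic condition on the bounded vector $(Ax,a^Tx)$. By Proposition \ref{p:split} (i) and (ii), $F'$ is split and can be computed.

Next we claim that, for $x\rhd_px'$,
\begin{equation}\label{eq:claim}
q(x)\geq0\ \Rightarrow\ \tilde q(x')\geq0\qquad\text{and}\qquad q(x)>0\ \Rightarrow\ \tilde q(x')>0 .
\end{equation}
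Let $q(x)\geq0$ and write $u=\|Ax\|$, $u'=\|Ax'\|$, $t=a^Tx$, $t'=a^Tx'$. Then $u'\geq\mu_\beta(u)$, which implies $\lambda(u)\le1+u'$. Moreover, $-t\le M(1+u)^D$. Since $(t,t')$ is a $(\beta,\Gamma\beta)$-pair, \eqref{eq:K} gives
\begin{equation}\label{eq:t}
-t'\le\Gamma K\beta\lambda(u).
\end{equation}
Hence $\kappa(1+u')+t'>0$. It remains to show that $q(x')\geq q(x)$ or $q(x')>0$.

Case 1: $Ax'=Ax$. If $t'\geq t$, then $q(x')\geq q(x)$. If $t'<t$, then $t$ is positive and $t'\geq\beta>M$. Thus $q(x')\geq t'-M>0$.

Case 2: $Ax'\neq Ax$. Some row $\ell$ of $A$ satisfies $|\ell(x)|>\beta\lambda(\ell(x))$. As $u\geq|\ell(x)|$, we get $u\geq\beta\lambda(u)$ and therefore $u'\geq\beta\lambda(u)\geq\beta$. Now \eqref{eq:t} yields $-t'\le\Gamma Ku'$, and
\[
q(x')\geq u'\Big(\frac{u'}{M}-\Gamma K\Big)-M\geq u'-M>0 .
\]
This proves \eqref{eq:claim}.

For $n\le j\le p$, let $F_j,F_j'\subseteq\R^j$ be the sets defined by the two formulas when only $x_{j+1},\dots,x_p$ are quantified. We show by downward induction that $x\in F_j$ and $x\rhd_jx'$ imply $x'\in F_j'$. For $j=p$ this follows from \eqref{eq:claim} and $x-x'\in\Z^p$. Let $j<p$. If $x_{j+1}$ is quantified existentially, choose $y$ with $(x,y)\in F_{j+1}$ and then $y'$ with $(x,y)\rhd_{j+1}(x',y')$. We obtain $(x',y')\in F_{j+1}'$. If $x_{j+1}$ is quantified universally, let $y'$ be arbitrary and choose $y$ with $(x,y)\rhd_{j+1}(x',y')$. Then $(x,y)\in F_{j+1}$, and again $(x',y')\in F'_{j+1}$. In both cases $x'\in F_j'$.

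Thus the relation $\rhd_n$ satisfies (c). Properties (a) and (b) follow from Proposition \ref{p:chain} and $\beta\geq\rho$. \qed

\begin{remark}
Convexity was used only through \eqref{eq:ssw}. Theorem \ref{th:red} therefore also holds with conditions $q\geq0$ and $q>0$ for any other rational polynomials of that form, for instance those with a positive definite leading form.
\end{remark}

\section{Existence of global optimal solutions}

We treat three cases: problems of the first kind, problems of the second kind, and problems in which the kinds are mixed. With \eqref{P} we associate the set
\[
E:=\{(x,t)\in\R^n\times\R\mid x\in F,\ g(x)-t-h(x)\le0\}.
\]
It is of the same kind as \eqref{P}, and it is closed if $F$ is closed.

\subsection{The case of polyhedral first components}

\begin{theorem}\label{th:first}
Let \eqref{P} be of the first kind and let $F$ be closed and non-empty. The following are equivalent:
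\begin{enumerate}[(i)]
\item \eqref{P} has an optimal solution.
\item $g-h$ is bounded below on $F$.
\item Whenever $d\in\Z^n$ and $x+\N d\subseteq F$ for some $x$, every vector $(d,s)\in0^+\epi g$ belongs to $0^+\epi h$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly, (i) implies (ii). Assume (ii), let $v$ be the infimum, and apply Theorem \ref{th:red} to $E$ with $\rho>|v|+1$. For every $t\in(v,v+1]$ there is a point $(x,t)\in E$. By (a), (c) and \eqref{eq:b} there is a point $(x',t)\in E'$. By Proposition \ref{p:split} (iii) we can choose $x'$ in a bounded set independent of $t$. Since $E'\subseteq E$ and $E$ is closed, letting $t\to v$ yields a point of $E$ with last coordinate $v$. Thus (i) holds.

To compare (ii) and (iii), recall that for a finite convex function $f$ and any $x$,
\[
(d,s)\in0^+\epi f\iff s\geq f^\infty(d):=\lim_{k\to\infty}\frac{f(x+kd)}{k},
\]
see \cite[Theorem 8.5]{Roc70}. As $g$ is polyhedral, $g^\infty$ is finite. Hence (iii) fails if and only if $F$ contains a set $x+\N d$ with $d\in\Z^n$ and $g^\infty(d)<h^\infty(d)$. Along such a set $g-h$ tends to $-\infty$, so (ii) fails.

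Conversely, let (ii) fail, and apply Theorem \ref{th:red} to $E$ with $\rho=1$. The last coordinate is unbounded below on $E$. By (a), (b) and (c) it is unbounded below on $E'$. Proposition \ref{p:split} (iv) provides $(x,t)$, $d\in\Z^n$ and $\delta>0$ such that $(x+kd,t-k\delta)\in E'\subseteq E$ for all $k\in\N$. Thus $x+\N d\subseteq F$ and $g(x+kd)+k\delta-t\le h(x+kd)$. Division by $k$ gives $g^\infty(d)+\delta\le h^\infty(d)$, so (iii) fails.
\end{proof}

If $F$ is a rational polyhedron and $g$ is set to $+\infty$ outside $F$, condition (iii) becomes the inclusion of recession cones in \eqref{eq:DL}. In general it is not enough to test directions $d$ with $F+d\subseteq F$.

\begin{example}
For $F=\{x\in\Z^2\mid 0\le x_2\le x_1^2\}$, only $d=0$ satisfies $F+d\subseteq F$. The function $-x_2$ is unbounded below on $F$, and (iii) detects this by $\N(1,1)\subseteq F$.
\end{example}

\subsection{The case of polyhedral second components}

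Here we apply Theorem \ref{th:red} to the complement of $E$ and use the relation $\rhd$ backwards.

\begin{theorem}\label{th:second}
Let \eqref{P} be of the second kind and let $F$ be closed and non-empty. Then \eqref{P} has an optimal solution if and only if $g-h$ is bounded below on $F$.
\end{theorem}
\begin{proof}
Only sufficiency needs a proof. Let the infimum $v$ be finite. The complement $G$ of $E$ is of the first kind. Let $G'$ be given by Theorem \ref{th:red} with $\rho>|v|+1$. The complement of $G'$ is split and contains $E$. By Proposition \ref{p:split} (iii) there is some $\rho'$ such that for every $t\in(v,v+1]$ we find $x'$ with $(x',t)\notin G'$ and $\|x'\|\le\rho'$. By (a) and \eqref{eq:b} there is some $x$ with $(x,t)\rhd(x',t)$ and $\|x\|\le2^{\rho'}$. Property (c) shows that $(x,t)\notin G$, that is, $(x,t)\in E$. Letting $t\to v$ completes the proof.
\end{proof}

The recession condition does not carry over to this case.

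\begin{example}
Let $g(x)=-x_1$, $h=0$ and $F=\{x\in\R^2\mid x_1^2-x_2\le0\}$. The problem is unbounded. However, $x+\N d\subseteq F$ forces $d_1=0$, so condition (iii) of Theorem \ref{th:first} holds.
\end{example}

\subsection{The mixed case}

The following observation is essentially due to Jeroslow \cite{Jer73}.

\begin{proposition}\label{p:mix}
The existence of an optimal solution is undecidable for pure integer problems with objective $0$, linear constraints, quadratic inequalities of one kind and a single quadratic inequality of the other kind.
\end{proposition}
\begin{proof}
Using new variables and $2uv=(u+v)^2-u^2-v^2$, every Diophantine equation can be rewritten as a linear system together with equations $y_i=x_i^2$. The latter are equivalent to the inequalities $y_i-x_i^2\le0$ and $\sum_i(x_i^2-y_i)\le0$, and also to the reversed inequalities. The claim follows from \cite{Mat70}.
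\end{proof}

\section{Solution procedure}

In this section $F$ need not be closed.

\begin{proposition}\label{p:box}
For a set $S\subseteq\R^n$ of either kind and an integer $\rho\geq1$, the set $S\cap[-\rho,\rho]^n$ is semialgebraic and can be computed. The truth of a formula of either kind without free variables is decidable.
\end{proposition}
\begin{proof}
For the first kind, Theorem \ref{th:red} and \eqref{eq:b} show that $S$ and $S'$ coincide on the box, and Proposition \ref{p:split} (i) applies. For the second kind, pass to the complement. A formula without free variables defines $\emptyset$ or $\R$ in a dummy variable, and we test whether $0$ belongs to this set.
\end{proof}

Negations of linear conditions can be rewritten without negation. Hence we obtain the following extension of Presburger's theorem.

\begin{corollary}
Truth is decidable for sentences of Presburger arithmetic extended by inequalities $q(x)\le0$ with convex rational polynomials $q$, provided that the connectives are $\wedge,\vee,\neg$ and no nonlinear inequality is in the scope of a negation. The same holds with concave in place of convex polynomials.
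\end{corollary}

We now come to the main result.

\begin{theorem}\label{th:alg}
There is an algorithm which, given \eqref{P} of the first or of the second kind, decides whether the problem is infeasible, is unbounded, has a finite infimum that is not attained, or has an optimal solution. A finite infimum is an algebraic number and is computed. If optimal solutions exist, one with algebraic coordinates is computed.
\end{theorem}
\begin{proof}
The set $V:=\{t\mid\exists x:(x,t)\in E\}$ is of the same kind as \eqref{P}, and $t\in V$ implies $[t,\infty)\subseteq V$. Using Proposition \ref{p:box}, we carry out the following steps.
\begin{itemize}
\item[(1)] Decide $\exists t:t\in V$ and $\forall t:t\in V$. If the first is false, \eqref{P} is infeasible. If the second is true, \eqref{P} is unbounded. In both cases stop.
\item[(2)] Compute $V\cap[-\rho,\rho]$ for $\rho=1,2,\dots$ until $-\rho\notin V$ and $\rho\in V$. The left endpoint $v$ of this semialgebraic interval is the infimum. If $v\notin V$, it is not attained; stop.
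\item[(3)] Compute $E\cap[-\rho,\rho]^{n+1}$ for increasing $\rho$ until this set contains a point $(x,v)$. Return such an $x$ with algebraic coordinates.
\end{itemize}
The loop in (2) terminates because $V$ is a half-line, and the loop in (3) because $v\in V$. The operations on semialgebraic sets are effective by \cite{Tar51}.
\end{proof}

As an application, consider the multi-stage value
\begin{equation}\label{eq:game}
v=\inf_{x^1\in X_1}\ \sup_{x^2\in X_2(x^1)}\ \inf_{x^3\in X_3(x^1,x^2)}\cdots\ f(x^1,\dots,x^r),
\end{equation}
with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Each $X_i$ is given by integrality conditions and rational linear inequalities in $x^1,\dots,x^i$ and may be unbounded.

\begin{corollary}\label{cor:game}
Let $f=g-h$ be of either kind, for instance a convex or a concave rational polynomial. Then the value \eqref{eq:game} is algebraic or infinite and can be computed. If it is finite, one can decide whether the outer infimum is attained and, if so, compute a minimizer.
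\end{corollary}
\begin{proof}
Let $w(x^1)$ be the function under the outer infimum, and let $\Psi(x^1,s)$ be the formula $\forall x^2\in X_2\ \exists x^3\in X_3\cdots f\le s$. It is of the same kind as $f$. It holds if $w(x^1)<s$, and it implies $w(x^1)\le s$. Hence $w(x^1)\le t$ is equivalent to $\forall s\,(s\le t\vee\Psi(x^1,s))$. Apply Theorem \ref{th:alg} to the minimization of $t$ subject to this condition and $x^1\in X_1$.
\end{proof}

\section{Complexity results}

No algorithm for the general problem can be efficient, since Presburger arithmetic alone requires doubly exponential time \cite{FiR74}. Without quantifiers, all variables can be compressed at once. We do this by cutting off the coefficients in a conic decomposition, as is customary in integer linear programming, see \cite[Chapter 17]{Sch86}.

\begin{proposition}\label{p:small}
There is a polynomial $\pi$ with the following property. Let $q_1,\dots,q_k$ be convex rational polynomials on $\R^n$, each of encoding length at most $L$, where $L\geq n$. For every $x\in\R^n$ there is some $x'\in x+\Z^n$ such that $\|x'\|\le2^{\pi(L)}$ and, for each $i$, either $q_i(x')\geq q_i(x)$ or $q_i(x')>0$.
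\end{proposition}
\begin{proof}
Represent the $q_i$ as in \eqref{eq:ssw}, with a common $M$ which also bounds the absolute values of the entries of all $A$ and $a$. We can take $\log M$ polynomial in $L$. Let $\Lambda$ consist of the coordinates, the rows of all $A$ and all $a$, each multiplied by $\pm1$ so that $\ell(x)\geq0$.

The cone $\{d\mid\ell(d)\geq0\text{ for all }\ell\in\Lambda\}$ is pointed and contains $x$. By Cramer's rule it is generated by integer vectors $d$ with $\ell(d)\le\Delta:=(nM)^n$ for all $\ell\in\Lambda$. By Carath\'eodory's theorem, $x=\sum_j\alpha_jd^j$ with at most $n$ such vectors and $\alpha_j\geq0$. Put $B:=4n\Delta M$. Replace each $\alpha_j>B+1$ by the number in $(B,B+1]$ congruent to it modulo $1$, and call the result $x'$. Then $x'-x\in\Z^n$ and, for all $\ell\in\Lambda$,
\[
0\le\ell(x')\le\min\{\ell(x),2n\Delta B\},\qquad\text{and}\qquad \ell(x')=\ell(x)\ \text{ or }\ \ell(x')>B .
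\]
In particular, $\|x'\|\le2n\Delta B$.

Let $q$ be one of the $q_i$. If $Ax'=Ax$, then either $a^Tx'\geq a^Tx$, or $a^Tx'>B>M$. Accordingly, $q(x')\geq q(x)$ or $q(x')>0$. If $Ax'\neq Ax$, then $\|Ax'\|>B$ and $q(x')\geq B^2/M-M-2n\Delta B=2n\Delta B-M>0$.
\end{proof}

Recall that DP consists of the intersections of a problem in NP with a problem in coNP \cite{PY84}. Convexity of the input polynomials is taken as a promise. For quadratic ones it can be checked in polynomial time.

\begin{theorem}\label{th:np}
Consider problems \eqref{P} of the first kind with $F=\{x\in\Z^n\mid\Theta(x)\}$, where $\Theta$ is built from inequalities by $\wedge$ and $\vee$. The dimension, the number of inequalities and the degrees (in unary) are part of the input. Then feasibility and unboundedness are NP-complete, and the existence of an optimal solution is DP-complete.
\end{theorem}
\begin{proof}
As in Section 2.3, rewrite all inequalities in terms of conditions $q\geq0$ and $q>0$. The size grows only polynomially. By Proposition \ref{p:small}, a feasible problem has a feasible point of polynomial size. So feasibility is in NP.

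By the proof of Theorem \ref{th:first}, the problem is unbounded if and only if there are $z,e\in\Z^{n+1}$ with $e_{n+1}<0$ and $z+ke\in E$ for all large $k\in\N$ (the last coordinate of $z$ can be rounded up). By \eqref{eq:ssw}, the truth value of $q(z+ke)\geq0$ for large $k$ is that of
\[
Ae\neq0\ \ \vee\ \ a^Te>0\ \ \vee\ \ \big(a^Te=0\ \wedge\ q(z)\geq0\big),
\]
and likewise for $q>0$. Substituting these expressions into the formula for $E$ gives a feasibility problem of the same type and of polynomial size in $(z,e)$. So unboundedness is in NP, and existence is in DP by Theorem \ref{th:first}.

For hardness, let $S_1$ and $S_2$ be linear systems in $0/1$ variables, and minimize $t$ subject to $S_1(x)\wedge(t\geq0\vee S_2(y))$. This problem is feasible if and only if $S_1$ is solvable, and unbounded if and only if both systems are solvable. It has an optimal solution if and only if $S_1$ is solvable and $S_2$ is not, which is DP-hard to decide \cite{PY84}.
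\end{proof}

Short certificates of feasibility and unboundedness do not imply short optimal solutions.

\begin{example}
Maximize $x_n$ over $x\in\N^n$ subject to $x_1=2$ and $x_{j+1}\le x_j^2$. This problem is of the first kind, and its optimal value is $2^{2^{n-1}}$. With $x_{j+1}\geq x_j^2$ instead, we get a well-known system of the second kind all of whose solutions have exponential length. So Proposition \ref{p:small} has no counterpart for the second kind.
\end{example}

\section{Summary}

We studied polyhedral d.c.\ problems with components in $\mathcal C$ in which the polyhedral component is always on the same side. Unbounded integer variables, d.c.\ constraints and arbitrary quantifiers were allowed. By Theorem \ref{th:red}, the polynomials can be truncated to linear growth. This yields attainment on closed feasible sets, a recession criterion for closed problems of the first kind, and an exact existence test and solution procedure (Theorems \ref{th:first}, \ref{th:second} and \ref{th:alg}). For quantifier-free pure integer problems of the first kind the test is DP-complete. If the two kinds are mixed, no test exists. We have not determined the exact complexity in the presence of universal quantifiers.

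\end{document}
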